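# Minimax rates for the mean–variance frontier in high dimensional factor models with weak factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean–variance frontier of $p$ assets is determined by three quadratic forms of the inverse covariance matrix. Chen, Huang and Pan estimated these forms, divided by $p$, at a rate $\kappa$ that measures the sparsity of the error covariance in a factor model. We keep their sparsity class and consider $n$ i.i.d. return vectors whose portfolios have bounded kurtosis. There is a fixed number of latent factors with incoherent loadings, and $r$ of them may be arbitrarily weak. If $\kappa$ or $n/p$ decays polynomially in $n$, the minimax rate is shown to be
$$\psi_r=\max_{k\ge1}\min\big\{\kappa^{(k-2r)_+},\ n^{-1/2}(1\vee p/n)^{(k-1)/2}\big\}.$$
For pervasive factors this is $o(\kappa)$. For $p=O(n)$ and polynomially small $\kappa$, it is of order $n^{-1/2}$ for every $r$. Under the same conditions, and with maximal Sharpe ratios bounded away from zero, the minimax relative error for the optimal return is $\psi_{r+1}$. The estimators are not claimed to be computationally efficient.

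*AMS subject classification:* 62H12, 62C20

*Keywords:* Factor model; Mean–variance optimization; Minimax rate; Weak factors

## 1. Introduction

Let $p$ assets have mean return $\mu$ and covariance matrix $\Sigma_y$. The optimal return in the mean–variance (MV) problem of Markowitz [13] depends on these parameters only through
$$\mathcal A=\mu^\top\Sigma_y^{-1}\mu,\qquad \mathcal B=\mathbf 1^\top\Sigma_y^{-1}\mu,\qquad \mathcal C=\mathbf 1^\top\Sigma_y^{-1}\mathbf 1 .$$
Chen, Huang and Pan [3] studied a model with pervasive latent factors and an approximately sparse error covariance. They estimated $\Sigma_y^{-1}$ at a rate $\kappa$ in the spectral norm. Their Theorem 2.3 concludes that the plug-in estimators of $\mathcal A/p$, $\mathcal B/p$ and $\mathcal C/p$ have error $O_P(\kappa)$. With $s$ nonzero error covariances per row, $\kappa\asymp s\,(p^{-1/2}+\sqrt{\log p/n})$.

Related work on factor models largely follows the same route. The POET estimator of Fan, Liao and Mincheva [6] and its robust versions, such as the one in [10], give bounds that are of first order in the error of a matrix estimator. Portfolio risks and Sharpe ratios based on factor models are analyzed in [1,5]. Fan, Yan and Zheng [8] treat weak factors that are still strong enough to be recovered by principal components.

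Other authors estimate the quadratic form directly. Fan, Weng and Zhou [7] obtained minimax rates for $\mathcal A$ when $\Sigma_y^{-1}\mu$ is sparse, and showed that without structure consistency is impossible for $p\ge n^2$. Hong, Li and Pan [9] proved consistency when $p/n$ converges and the spectrum is bounded, which excludes pervasive factors. For the analogous regression problem, Kong and Valiant [12] estimated $k$th spectral moments with error $p^{(k-1)/2}n^{-k/2}$ and studied the sample size needed for a fixed accuracy.

This paper replaces the rate $\kappa$ of [3, Theorem 2.3] by $\psi_r$, which is optimal when $\kappa$ or $n/p$ decays polynomially. The improvement needs bounded portfolio kurtosis, and we show that some condition of this kind is unavoidable. Pervasiveness is no longer required. Each factor of unrestricted strength shifts the exponent of $\kappa$ by exactly two, and with $r\ge1$ such factors consistency is possible if and only if $p^{2r-1}=o(n^{2r})$. We also treat the relative error of the optimal return. That result covers markets with bounded Sharpe ratios, where a bound on $|\widehat{\mathcal A}-\mathcal A|/p$ is uninformative.

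Several ideas are borrowed. Higher order correction of a pilot estimator is as in Robins et al. [15]. Matching spectral moments is as in [9,11], and comparing atomic measures by interpolation is as in Wu and Yang [17]. The new ingredients are a reduction that controls factors of every strength, a moment tolerance that depends on the largest fitted atom, and a lower bound built from a chain of planted matrices.

Section 2 presents the model, the estimators and the results. Section 3 evaluates the rates in examples. All theorems are proved in the Appendix.

## 2. Models and estimation method

For a risk level $\sigma_0>0$, the optimal return is
$$R=\max\{w^\top\mu:\ w^\top\mathbf 1\le1,\ w^\top\Sigma_yw\le\sigma_0^2\}.$$
For $z\in\mathbb R^2$, put $\theta(z)=z_1^2\mathcal A+2z_1z_2\mathcal B+z_2^2\mathcal C$. Thus $\theta(1,-\alpha)$ is the squared maximal Sharpe ratio at riskless rate $\alpha$. Lagrange duality for the budget constraint gives
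$$R=\inf_{\alpha\ge0}\big\{\alpha+\sigma_0\,\theta(1,-\alpha)^{1/2}\big\}.\tag{2.1}$$
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|\cdot\|_1$ for the largest absolute column sum.

### 2.1. The factor model

The observations $y_t=\mu+B^\top f_t+u_t$, $t=1,\dots,n$, are i.i.d. The factors $f_t$ are unobserved and uncorrelated with $u_t$. Hence
$$\Sigma_y=L+\Sigma_u,\qquad L=B^\top\Sigma_fB .$$
Set
$$\omega=\frac1{\sqrt p}+\sqrt{\frac{\log p}n},\qquad \rho=\max\Big(1,\frac pn\Big),\qquad \varepsilon_k=n^{-1/2}\rho^{(k-1)/2}\quad(k\ge0).$$
Throughout, $\omega\le\kappa=\kappa(p,n)\to0$. The class $\mathbb U_p(M,\kappa)$ of [3] consists of the positive definite matrices $(\sigma_{ij})$ such that, in every row $i$,
$$\omega\,\#\{j:|\sigma_{ij}|>M\omega\}\le\kappa,\qquad \sum_j|\sigma_{ij}|\,I(|\sigma_{ij}|\le M\omega)\le\kappa .$$
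The integers $K\ge1$ and $0\le r\le K$, and the constants $M>0$ and $c_1\ge8(K+1)$, are fixed and known. The estimators do not use $\kappa$.

### 2.2. The moment matching estimators

Fix an integer $J\ge2r+2$ and tuning constants $\ell_0,\ell$. Form $J+7$ disjoint batches of $2m$ observations, where $m=\lfloor n/(2J+14)\rfloor$. Two batches supply sample means $\bar y,\bar y'$. In each of the others, replace the data by the $m$ centered vectors $(y_{2t}-y_{2t-1})/\sqrt2$. If a step below cannot be carried out, the estimate is zero.

**Step 1 (error covariance).** Split the first differenced batch into $\lceil24\log p\rceil$ nearly equal groups. Let $\widetilde\Sigma$ be the entrywise median of their second moment matrices. Consider the symmetric pairs $(L',S')$ such that:

- $\|L'+S'-\widetilde\Sigma\|_{\max}\le\ell_0\omega$;
- the projector onto the range of $L'$ has diagonal entries at most $c_1/p$;
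- the eigenvalues of $S'$ lie in $[1/c_1,c_1]$.

Choose a pair with $S'\in\mathbb U_p(M,\kappa')$ for the smallest possible $\kappa'\in\{\omega,2\omega,\dots\}$, and call it $(\widehat L,\widehat\Sigma_u)$. Multiply all remaining differences by $W=\widehat\Sigma_u^{-1/2}$. The resulting vectors $x_t$ have conditional covariance $\Sigma=W\Sigma_yW$.

**Step 2 (factor portfolios).** Let $n_0=\lfloor c_*\min(m,p)\rfloor$, where $c_*\le1/9$ is a small constant depending on $c_1$. Add independent $N(0,I_p)$ noise to $n_0$ vectors of the second batch. Let $\widetilde X$ be the matrix with these columns, and let $V$ be its range.

Using the third batch, let $\hat s(w)$ be the $\lceil m/(8c_1)\rceil$th largest of the numbers $(w^\top x_t)^2$. Choose a $K$-dimensional subspace $\mathcal H\subset V$ that minimizes
$$\max\{\hat s(w):w\in V\cap\mathcal H^\perp,\ \|w\|=1\}.$$
Let the rows of $H$ be an orthonormal basis of $\mathcal H$.

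**Step 3 (residual moments).** Let $\widehat\Sigma_0,\dots,\widehat\Sigma_{J+1}$ be the second moment matrices of the $x_t$ in the remaining batches. Put
$$\widehat Q_i=I-\widehat\Sigma_iH^\top(H\widehat\Sigma_iH^\top)^{-1}H,\qquad \widehat T_i=\widehat Q_i\widehat\Sigma_i .$$
Given $z$, let $\hat v=W(z_1\bar y+z_2\mathbf 1)$ and $\hat v'=W(z_1\bar y'+z_2\mathbf 1)$. Define
$$\hat g=(H\hat v)^\top(H\widehat\Sigma_0H^\top)^{-1}H\hat v,\qquad \hat m_j=(\widehat Q_0\hat v)^\top\widehat T_1\cdots\widehat T_j\,(\widehat Q_{J+1}\hat v'),\quad0\le j\le J .$$

**Step 4 (matching).** A *candidate* consists of a width $b\in\{\omega,2\omega,\dots\}\cap(0,1/2]$, nodes $\tau'_1,\dots,\tau'_r\in[1,\ell\sqrt\rho]$, and a finite nonnegative measure $\nu'$ on $[1-b,1+b]\cup\{\tau'_1,\dots,\tau'_r\}$ satisfying
$$\Big|\int x^j\,d\nu'-\hat m_j\Big|\le\ell\,\varepsilon_j\,\mathcal T,\qquad0\le j\le J.\tag{2.2}$$
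Its *value* is $\theta'=\hat g+\int x^{-1}d\nu'$. Report the value of a candidate of smallest width. The two choices
$$\mathcal T=p\max(1,\tau'_1,\dots,\tau'_r)\qquad\text{and}\qquad\mathcal T=\rho\,(1+\theta')$$
define $\hat\theta(z)$ and $\tilde\theta(z)$, respectively. Finally, set
$$\widehat{\mathcal A}=\hat\theta(1,0),\qquad\widehat{\mathcal C}=\hat\theta(0,1),\qquad\widehat{\mathcal B}=\tfrac12\{\hat\theta(1,1)-\widehat{\mathcal A}-\widehat{\mathcal C}\}.$$
Define $\widetilde R$ by (2.1), with $\tilde\theta$ in place of $\theta$ and with $\alpha$ rational.

### 2.3. Asymptotic theory

Let $\mathcal P_r$ be the set of laws that satisfy the following assumptions.

**Assumption A.** $\|\mu\|^2\le c_1p$, every asset has variance at most $c_1$, and
$$E\{w^\top(y_t-\mu)\}^4\le c_1(w^\top\Sigma_yw)^2\quad\text{for all }w.\tag{2.3}$$

**Assumption B.** $\Sigma_u\in\mathbb U_p(M,\kappa)$, and its eigenvalues lie in $[1/c_1,c_1]$.

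**Assumption C.** $L$ has rank at most $K$, and the projector onto its range has diagonal entries at most $c_1/p$.

**Assumption D.** At most $r$ positive eigenvalues of $L$ are smaller than $\rho/\kappa$.

Since $\rho/\kappa\le\max(\sqrt p,\,p/\sqrt n)=o(p)$, the model of [3] satisfies Assumptions B–D with $r=0$. The bound on $\mu$ is also used in the proof given there. Condition (2.3) is discussed in Remark 2.1. We need neither $n/p^2\to0$ nor polynomial growth of $p$.

Write $\mathcal P_r^+$ for the subclass on which $\theta(1,-\alpha)\ge1/c_1$ for all $\alpha\ge0$.

The first lemma says that Step 1 works whatever the strengths of the factors.

**Lemma 2.1.** *Under Assumptions A–C, for $\ell_0$ large enough and all large $n$, we have $\|\widehat\Sigma_u-\Sigma_u\|\le C\kappa$ with probability at least $1-1/p$.*

Define
$$\psi_{r,J}=\min_{\max(1,2r)\le k\le J}\big(\varepsilon_k+\kappa^{k+1-2r}\big).$$
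In the next two theorems, $\delta\in(0,1)$ is fixed, and first $\ell_0$ and then $\ell$ are chosen large enough in terms of $\delta,J,K,M,c_1$. The constant $C$ depends only on these quantities.

**Theorem 2.1.** *For all large $n$ and every law in $\mathcal P_r$, with probability at least $1-\delta$,*
$$\frac1p\max\big(|\widehat{\mathcal A}-\mathcal A|,\ |\widehat{\mathcal B}-\mathcal B|,\ |\widehat{\mathcal C}-\mathcal C|\big)\le C\psi_{r,J}.$$

For $r=0$, the bound is at most $C(n^{-1/2}+\kappa^2)$. This is $o(\kappa)$ for every admissible sequence $(p,\kappa)$. The second theorem removes the normalization by $p$, at the price of one more weak factor.

**Theorem 2.2.** *For all large $n$ with $\psi_{r+1,J}\le1/C$ and every law in $\mathcal P_r$, with probability at least $1-\delta$,*
$$|\tilde\theta(1,-\alpha)-\theta(1,-\alpha)|\le C\psi_{r+1,J}\{1+\theta(1,-\alpha)\}\quad\text{for all }\alpha\in\mathbb R .$$
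*If the law is in $\mathcal P_r^+$, then on the same event $|\widetilde R/R-1|\le C\psi_{r+1,J}$.*

The corresponding lower bounds hold for all estimators, including randomized ones.

**Theorem 2.3.** *For each fixed $k\ge1$ there is $c>0$ such that the following hold for all large $n$.*

(i) *For $\mathcal A$, and likewise for $\mathcal B$ and $\mathcal C$,*
$$\inf_{\check{\mathcal A}}\sup_{\mathcal P_r}\mathbb P\Big(\frac{|\check{\mathcal A}-\mathcal A|}p\ge c\min\{\kappa^{(k-2r)_+},\varepsilon_k\}\Big)\ge\frac14 .$$

(ii) *For the optimal return,*
$$\inf_{\check R}\sup_{\mathcal P_r^+}\mathbb P\Big(\Big|\frac{\check R}R-1\Big|\ge c\min\{\kappa^{(k-2r-2)_+},\varepsilon_k\}\Big)\ge\frac14 .$$

*Both bounds remain true if the supremum is restricted to Gaussian laws with $K-r$ pervasive factors.*

Recall that $\psi_r=\max_{k\ge1}\min\{\kappa^{(k-2r)_+},\varepsilon_k\}$.

**Corollary 2.1.** (i) *Suppose $\kappa/\sqrt\rho\le n^{-\eta}$ for a fixed $\eta>0$. Then the minimax rate in probability for $(\mathcal A,\mathcal B,\mathcal C)/p$ over $\mathcal P_r$ is $\psi_r$. The minimax relative error for $R$ over $\mathcal P_r^+$ has rate $\psi_{r+1}$.*

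(ii) *For any admissible $\kappa$ and $r\ge1$, uniformly consistent estimation of $(\mathcal A,\mathcal B,\mathcal C)/p$ over $\mathcal P_r$ is possible if and only if $p^{2r-1}=o(n^{2r})$. For $r\ge0$, uniformly ratio-consistent estimation of $R$ over $\mathcal P_r^+$ is possible if and only if $p^{2r+1}=o(n^{2r+2})$.*

**Remark 2.1.** Condition (2.3) does not follow from the stated assumptions of [3], which impose high moments on individual errors and two moments on the factors. It holds when returns are linear in independent variables with bounded kurtosis, as in the simulation models of [3].

Without some such condition, the rate $\kappa$ cannot be improved. Let $p\ge n$, and take a block of $q\asymp p$ assets with zero loadings and standard normal errors, independent of all other assets. Add to their errors a common shock that equals each of $\pm2\sqrt{\kappa n/q}$ with probability $1/(8n)$ and is zero otherwise. All coordinatewise moments stay bounded. The block covariance becomes $I+\kappa\mathbf 1\mathbf 1^\top/q$, which is allowed by $\mathbb U_p(M,\kappa)$, and $\mathcal C/p$ changes by order $\kappa$. Yet the two samples are within total variation distance $1/4$.

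**Remark 2.2.** The results concern the frontier and the optimal return, not the portfolio weights or the spectral norm error for $\Sigma_y^{-1}$. Steps 1, 2 and 4 involve nonconvex searches, and no efficient implementation is claimed. If $\kappa/\sqrt\rho$ decays more slowly than every power of $n$, the three theorems still hold, but we do not claim that their bounds match.

## 3. Examples

**Example 1 (Sparse errors).** Let $p\asymp n$, and let $\Sigma_u$ have at most $s\le n^{1/2-\eta}$ nonzero entries per row. The rate of [3] is $s\sqrt{\log n/n}$. For $J$ large, Theorems 2.1 and 2.2 give $n^{-1/2}$, even if all the factors are weak.

**Example 2 (Autoregressive errors).** In Example 2 of [3], $\kappa\asymp\omega\log(pn)$. For $\sqrt n\le p\le n^{C}$, we get $\psi_0\asymp n^{-1/2}$. At $p=n^{3/5}$, the earlier rate is $n^{-3/10}\log n$.

**Example 3 (The cost of weak factors).** Let $p=n^{5/4}$ and $\kappa=n^{-1/10}$. The minimax rates are as follows.

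| $r$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $(\mathcal A,\mathcal B,\mathcal C)/p$ | $n^{-3/10}$ | $n^{-1/5}$ | $n^{-1/10}$ | $1$ |
| $R$, relative error | $n^{-1/5}$ | $n^{-1/10}$ | $1$ | $1$ |

## Appendix

All statements are for large $n$ and are uniform over $\mathcal P_r$. "With high probability" means with probability at least $1-\delta'$ for any prescribed $\delta'>0$, where constants may depend on $\delta'$. Only boundedly many such events are used.

Since $c_1\ge3$, condition (2.3) is preserved by linear maps and by sums of independent centered vectors. By the Cauchy–Schwarz inequality, any centered vector $x$ obtained in this way satisfies
$$E(w^\top x)^2(w'^\top x)^2\le c_1\,E(w^\top x)^2\,E(w'^\top x)^2 .\tag{A.1}$$

**Proof of Lemma 2.1.** A product of two coordinates has variance at most $c_1^3$. By Chebyshev's inequality, each group average is within $C\sqrt{\log p/n}$ of its mean with probability at least $3/4$. Hoeffding's inequality bounds the failure probability of each median by $p^{-3}$. Thus, with probability at least $1-1/p$, the pair $(L,\Sigma_u)$ is feasible in Step 1, and so $\kappa'\le2\kappa$.

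Put $E=\widehat\Sigma_u-\Sigma_u$ and $N=E+\widehat L-L$. Then $\|N\|_{\max}\le2\ell_0\omega$. Let $\Pi,\widehat\Pi$ project onto the ranges of $L,\widehat L$. Their entries are bounded by $c_1/p$, so their $\|\cdot\|_1$ norms are at most $c_1$. Since $(I-\widehat\Pi)(\widehat L-L)(I-\Pi)=0$, the usual incoherence argument (compare [2]) gives
$$E=(I-\widehat\Pi)N(I-\Pi)+\widehat\Pi E+E\Pi-\widehat\Pi E\Pi,\qquad\|E\|_{\max}\le C\omega+C\|E\|_1/p .$$
In each row, there are at most $3\kappa/\omega$ positions where $\Sigma_u$ or $\widehat\Sigma_u$ exceeds $M\omega$ in absolute value. The other positions contribute at most $3\kappa$ to the absolute row sum of $E$. Hence
$$\|E\|_1\le\frac{3\kappa}\omega\|E\|_{\max}+3\kappa\le C\kappa+\frac{C\kappa}{\sqrt p}\|E\|_1 .$$
It follows that $\|E\|\le\|E\|_1\le C\kappa$. □

For the upper bounds, we now condition on the first batch and assume this event. Let $(\lambda_i,\xi_i)$ be the eigenpairs of $\Sigma$ in decreasing order, and let $K_0=\operatorname{rank}L$. Since $\|W\Sigma_uW-I\|\le C\kappa$, Weyl's inequality yields
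$$\lambda_p\ge1-C\kappa\ge\tfrac12,\qquad\lambda_{K_0+1}\le1+C\kappa\le2,\qquad\lambda_i\ge\frac{\rho}{c_1\kappa}\quad(i\le K_0-r).\tag{A.2}$$
Define
$$\Omega=H\Sigma H^\top,\qquad Q=I-\Sigma H^\top\Omega^{-1}H,\qquad T=Q\Sigma Q^\top,\qquad P=I-H^\top H .$$
The matrix $T$ is a Schur complement. Its range is $\mathcal H^\perp$, its pseudoinverse is $T^+=P\Sigma^{-1}P$, and
$$w^\top Tw=\min_{h\in\mathcal H}(w-h)^\top\Sigma(w-h).\tag{A.3}$$
For $v=W(z_1\mu+z_2\mathbf 1)$, put $a=Qv\in\mathcal H^\perp$ and $\gamma=\Omega^{-1/2}Hv$. Block inversion gives
$$\theta(z)=v^\top\Sigma^{-1}v=\|\gamma\|^2+a^\top T^+a.\tag{A.4}$$
Let $\tau_i$ be the maximum of $1$ and the $i$th largest eigenvalue of $T$, and put
$$\Lambda=\max(1,\tau_1,\dots,\tau_r),\qquad\mathcal N(z)=a^\top Ta+\rho(\|\gamma\|^2+z_1^2).$$

**Lemma A.1.** *With high probability, the following hold.*

(i) *All eigenvalues of $T$ on $\mathcal H^\perp$ are at least $1-C\kappa$, and at most $r$ of them exceed $1+C\kappa$.*

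(ii) *$\|T\|\le C\sqrt\rho$ and $\operatorname{tr}T^2\le Cp$.*

(iii) *$\mathcal N(z)\le Cp\Lambda$ for $z\in\{(1,0),(0,1),(1,1)\}$.*

**Proof of Lemma A.1.** We begin with three properties of $V$ and $\mathcal H$. Note that $p/n_0\asymp\rho$.

First, for each $i\le K$ there is a vector $\eta_i$ orthogonal to $\xi_1,\dots,\xi_K$ such that
$$\xi_i+\eta_i\in V,\qquad\|\eta_i\|^2\le C\rho/\lambda_i.\tag{A.5}$$
To see this, let $Z$ have rows $\xi_i^\top\widetilde X/\sqrt{1+\lambda_i}$, $i\le K$, and let $P_0$ project onto $\{\xi_1,\dots,\xi_K\}^\perp$. By (A.1), $ZZ^\top/n_0\to I_K$ in probability. The matrix $P_0\widetilde XZ^\top/n_0$ is an average of centered i.i.d. terms, so its expected squared Frobenius norm is at most $Cp/n_0$. The vector $\widetilde XZ^\top(ZZ^\top)^{-1}e_i/\sqrt{1+\lambda_i}$ therefore has the required form.

Second,
$$w^\top\Sigma w\le64c_1\|w\|^2\quad\text{for all }w\in V\cap\mathcal H^\perp.\tag{A.6}$$
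For $w\ne0$, the Paley–Zygmund and Markov inequalities give
$$\mathbb P\{(w^\top x)^2\ge\tfrac12w^\top\Sigma w\}\ge\frac1{4c_1},\qquad\mathbb P\{(w^\top x)^2>16c_1w^\top\Sigma w\}\le\frac1{16c_1}.$$
For $w\in V$, these events are unions of two half-spaces in $n_0$ dimensions. They form a class of VC dimension $O(n_0)$. The expected uniform deviation of their empirical frequencies is $O(\sqrt{n_0/m})$ [16, Section 8.3]. By the bounded differences inequality, this deviation is below $1/(16c_1)$ with probability tending to one, provided $c_*$ is small. Thus
$$\tfrac12w^\top\Sigma w\le\hat s(w)\le16c_1w^\top\Sigma w\quad\text{on }V.$$
A $K$-dimensional subspace of $V$ containing the projections of $\xi_1,\dots,\xi_K$ has objective value at most $32c_1$ in Step 2. This proves (A.6).

Third, for any vector $w$ determined by the first batch, with high probability
$$\|Hw\|^2\le Cw^\top\Sigma w/\rho.\tag{A.7}$$
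Project $\widetilde X$ onto the orthogonal complement of the $n_0$ data vectors from which it was formed. This leaves a standard Gaussian matrix with at least $8p/9$ rows and at most $p/9$ columns. The least singular value of an $N\times n_0$ Gaussian matrix is at least $\sqrt N-\sqrt{n_0}-t$ with probability at least $1-e^{-t^2/2}$ [4]. Hence $\widetilde X^\top\widetilde X\succeq(p/4)I$ with probability tending to one. On that event, $\|Hw\|^2\le4\|\widetilde X^\top w\|^2/p$. Since $E\|\widetilde X^\top w\|^2=n_0w^\top(\Sigma+I)w$, Markov's inequality gives (A.7).

*Part (i).* Let $i\le K$, and let $w$ be the projection of $\xi_i$ onto $V\cap\mathcal H^\perp$. By (A.6),
$$\lambda_i\|w\|^4=\lambda_i(w^\top\xi_i)^2\le w^\top\Sigma w\le C\|w\|^2 .$$
Together with (A.5), this gives $\|P\xi_i\|^2\le C\rho/\lambda_i$. For $i\le K_0-r$, this bound is $O(\kappa)$. By (A.2),
$$T^+=P-\sum_{i\le K_0}(1-\lambda_i^{-1})P\xi_i\xi_i^\top P+O(\kappa)$$
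in the spectral norm. All but at most $r$ summands are $O(\kappa)$, and $\|T^+\|\le\|\Sigma^{-1}\|\le1+C\kappa$. Weyl's inequality proves (i). In particular, $\|T\|\le2\Lambda$.

*Part (ii).* For $i\le K$, take $w=\xi_i$ and $h=H^\top H(\xi_i+\eta_i)$ in (A.3). Then $w-h=P(\xi_i+\eta_i)-\eta_i$, and the first term lies in $V\cap\mathcal H^\perp$. By (A.2), (A.5) and (A.6), we get $\xi_i^\top T\xi_i\le C(1+\rho/\lambda_i)$. Since also $0\preceq T\preceq\Sigma$ and $K$ is fixed,
$$\|T\|\le C\Lambda_*,\qquad\text{where }\ \Lambda_*=\max\Big\{1,\max_{i\le K}\min(\lambda_i,\rho/\lambda_i)\Big\}\le\sqrt\rho .$$
At most $K$ eigenvalues of $T$ exceed $2$, so $\operatorname{tr}T^2\le CK\rho+4p\le Cp$.

*Part (iii).* We first show that $\Lambda_*\le C\Lambda$. We may assume $\Lambda_*=\min(\lambda_i,\rho/\lambda_i)$ for some $i\le K$. By (A.7), $\|H\xi_i\|^2\le C\lambda_i/\rho\le C/\Lambda_*$. If $\|H\xi_i\|^2>1/2$, then $\Lambda_*\le 2C$. Otherwise $w=P\xi_i$ has $\|w\|^2\ge1/2$, and
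$$\frac1{2\|T\|}\le w^\top T^+w=w^\top\Sigma^{-1}w\le\frac2{\lambda_i}+4\|H\xi_i\|^2\le\frac C{\Lambda_*}.$$
The claim follows in both cases.

For each of the three values of $z$, write $v=v_0+\sum_{i\le K}(\xi_i^\top v)\xi_i$, and note that $\|v\|^2\le Cp$. Apply (A.7) to $v_0$ and to the $\xi_i$. For $h\in\mathcal H$ with $h^\top\Sigma h=1$, we obtain
$$(h^\top v_0)^2\le C\|v_0\|^2/\rho,\qquad(h^\top\xi_i)^2\le C\min(\lambda_i/\rho,1/\lambda_i)\le C\Lambda_*/\rho .$$
As $\|\gamma\|$ is the supremum of $h^\top v$ over these $h$, we have $\rho\|\gamma\|^2\le Cp\Lambda$.

It remains to bound $a$. The identity $Q\Sigma Q^\top=T$ gives $\|Q\|^2\le C\sqrt\rho$ and $\|Q\xi_i\|^2\le\|T\|/\lambda_i$. The latter is bounded when $\lambda_i\ge\sqrt\rho$. If $w$ is $v_0$, or is $\xi_i$ with $i\le K$ and $\lambda_i<\sqrt\rho$, then (A.7) gives $\|Hw\|^2\le C\|w\|^2/\sqrt\rho$. Since $QP=P$,
$$\|Qw\|\le\|w\|+\|Q\|\|Hw\|\le C\|w\| .$$
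Thus $\|a\|^2\le Cp$ and $a^\top Ta\le Cp\Lambda$. Finally, $\rho z_1^2\le p$. □

**Lemma A.2.** *With high probability, simultaneously for all $z\in\mathbb R^2$ and $0\le j\le J$,*
$$|\hat m_j-a^\top T^ja|\le C\varepsilon_j\,\mathcal N(z),\qquad\big|\hat g-\|\gamma\|^2\big|\le Cn^{-1/2}(\|\gamma\|^2+z_1^2).$$

**Proof of Lemma A.2.** Condition also on Step 2, and assume Lemma A.1(ii). The vectors $e=Qx$ and $g=\Omega^{-1/2}Hx$ are uncorrelated, with covariances $T$ and $I_K$. Let $S_i,D_i,G_i$ be the averages of $ee^\top,eg^\top,gg^\top$ over the batch that defines $\widehat\Sigma_i$. Least squares algebra gives
$$\widehat T_i=S_i-D_iG_i^{-1}D_i^\top,\qquad\widehat Q_0\hat v=a+z_1Q\zeta-D_0G_0^{-1}\hat\gamma,\qquad\hat g=\hat\gamma^\top G_0^{-1}\hat\gamma,\tag{A.8}$$
where $\zeta=W(\bar y-\mu)$ and $\hat\gamma=\gamma+z_1\Omega^{-1/2}H\zeta$. There is an analogous formula for $\widehat Q_{J+1}\hat v'$. Both $G_i-I_K$ and $\Omega^{-1/2}H\zeta$ are $O_P(n^{-1/2})$. This proves the statement about $\hat g$.

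Fix $z$. Call a random vector a *noise vector* if it is centered and its covariance is at most $CT/n$. By (A.1), the columns of each $D_i$ are noise vectors. So are $Q\zeta$ and its counterpart for $\bar y'$. Give noise vectors the weight $\mathrm w=\sqrt\rho$, and give $a$ the weight $\mathrm w=(a^\top Ta)^{1/2}$. Since $\operatorname{tr}T^2\le Cp$, either kind of vector $b$ satisfies $Eb^\top Tb\le C\mathrm w(b)^2$.

Suppose a vector $b$ is independent of $S_i$ and $\operatorname{Cov}(b)\preceq s^2T$. The law of total covariance and (A.1) give
$$\operatorname{Cov}(S_ib)\preceq s^2T^3+\frac{c_1}mE(b^\top Tb)\,T\preceq C\Big\{\rho s^2+\frac{(Eb)^\top T(Eb)}n\Big\}T .$$
Also $E(S_ib)=T\,Eb$ and $\|T\|^2\le C\rho$. By induction, if $b$ is $a$ or a noise vector from a different batch,
$$\operatorname{Cov}(S_1\cdots S_jb)\preceq C\varepsilon_j^2\,\mathrm w(b)^2\,T .$$

Call $b'^\top S_1\cdots S_jb$ a *chain of length $j$* if each end is $a$ or a noise vector, and its random factors come from distinct batches. If both ends are $a$, the chain has mean $a^\top T^ja$ and standard deviation at most $C\varepsilon_ja^\top Ta$. Otherwise, after transposing if necessary, $b$ is centered. The chain then has second moment at most $C\varepsilon_j^2\mathrm w(b)^2\mathrm w(b')^2$.

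Now expand $\hat m_j$ by (A.8). The term $a^\top S_1\cdots S_ja$ has just been treated. Consider any other term, and suppose it uses $D_iG_i^{-1}D_i^\top$ at $l$ interior positions. It is a sum of boundedly many products of $l+1$ chains, with entries of the matrices $G_i^{-1}=O_P(1)$ as interior coefficients. Each chain has a noise end, and the lengths $j_0,\dots,j_l$ sum to $j-l$.

The $2l$ interior ends contribute the factor $\rho^l$. Each outer end, with its coefficient, contributes $O_P(\mathcal N(z)^{1/2})$. We bound each chain in probability separately, so no independence between chains is needed. The term is therefore $O_P(1)$ times
$$\mathcal N(z)\,\rho^l\prod_{i=0}^l\varepsilon_{j_i}=\mathcal N(z)\,\varepsilon_j\,n^{-l/2}.$$
This proves the bound for fixed $z$.

Finally, $\hat m_j-a^\top T^ja$ and $\mathcal N$ are quadratic forms in $z$, and $\mathcal N$ is positive definite and nonrandom under our conditioning. Applying the bound to the two vectors of an $\mathcal N$-orthonormal basis and to their sum makes it uniform in $z$. □

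**Proof of Theorem 2.1.** Let $\nu$ be the spectral measure of $T$ at $a$, so that $\int x^jd\nu=a^\top T^ja$ and $\int x^{-1}d\nu=a^\top T^+a$. Fix $z\in\{(1,0),(0,1),(1,1)\}$. By Lemmas A.1 and A.2, for $\ell$ large, $\nu$ is a candidate with nodes $\tau_i$ and width at most $C\kappa$. The selected candidate, with measure $\nu'$ and nodes $\tau'_i$, therefore also has width at most $C\kappa$.

For $2r\le k\le J$, define
$$\varphi(x)=(1-x)^{k+1-2r}\prod_{i=1}^r\Big(1-\frac x{\tau_i}\Big)\Big(1-\frac x{\tau'_i}\Big),\qquad\frac{1-\varphi(x)}x=\sum_{j=0}^k\pi_jx^j .$$
The polynomial $\varphi$ vanishes at all nodes. Hence $|\varphi|\le(C\kappa)^{k+1-2r}$ on the supports of both measures. Write $I=\int x^{-1}d\nu$ and $I'=\int x^{-1}d\nu'$, and let $\mathcal T,\mathcal T'$ be the two tolerances. Integrating $x^{-1}=\varphi(x)/x+\sum_j\pi_jx^j$ and using (2.2) gives
$$|I'-I|\le C\kappa^{k+1-2r}(I+I')+\ell(\mathcal T+\mathcal T')\sum_{j=0}^k|\pi_j|\varepsilon_j.\tag{A.9}$$

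Let $k\ge1$. Every coefficient satisfies $|\pi_j|\le2^{k+1}$, and the leading one satisfies $|\pi_k|=\prod_i(\tau_i\tau'_i)^{-1}$. Hence $(\mathcal T+\mathcal T')|\pi_k|\le2p$. For $j<k$, use $\mathcal T+\mathcal T'\le2\ell p\sqrt\rho$ and $\sqrt\rho\,\varepsilon_j\le\varepsilon_k$. The last term of (A.9) is thus at most $Cp\varepsilon_k$.

Since $I\le\theta(z)\le Cp$, $I'\le I+|I'-I|$ and $\kappa\to0$, we obtain
$$|I'-I|\le Cp(\kappa^{k+1-2r}+\varepsilon_k).$$
Lemma A.2 gives $|\hat g-\|\gamma\|^2|\le Cp\,n^{-1/2}\le Cp\varepsilon_k$. Now apply (A.4), minimize over $k$, and use the definitions of $\widehat{\mathcal A},\widehat{\mathcal B},\widehat{\mathcal C}$. □

**Proof of Theorem 2.2.** Let $z=(1,-\alpha)$, and keep the notation of the preceding proof. By Lemma A.1(ii), $a^\top Ta\le\|T\|^2I\le C\rho I$. By Lemma A.2, $1+\|\gamma\|^2\le2(1+\hat g)$. Hence
$$\mathcal N(z)\le C\rho(1+\hat g+I).$$
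So $\nu$ is a candidate for the second tolerance, simultaneously for all $\alpha$, and (A.9) applies. Since $\rho\varepsilon_j\le\varepsilon_{k+2}$ for $j\le k$, we get
$$|\tilde\theta(z)-\theta(z)|\le C(\kappa^{k+1-2r}+\varepsilon_{k+2})\{1+\theta(z)+\tilde\theta(z)\},\qquad2r\le k\le J-2 .$$
The minimum of the bracketed rate over these $k$ is $\psi_{r+1,J}$. When this is small, the term $\tilde\theta(z)$ on the right can be absorbed. This proves the first assertion.

On $\mathcal P_r^+$ we have $1+\theta\le(1+c_1)\theta$ for $\alpha\ge0$. Thus the estimated and true objectives in (2.1) agree up to a factor $1\pm C\psi_{r+1,J}$. So do their infima, because the true objective is continuous in $\alpha$. □

The lower bounds compare two mixtures, each of which may be easy to distinguish from pure noise. We therefore apply the second moment computation for spiked models (see [14]) conditionally, one layer at a time.

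**Lemma A.3.** *Let $h_0,\dots,h_k$ be independent bounded random vectors whose dimensions $d_0,\dots,d_k$ alternate between $n$ and $q$, with $h_0=\mathbf 1$. For $j\ge1$ and an independent copy $h_j'$, assume that $E\exp(u\,h_j^\top h_j')\le\exp(d_ju^2)$ for all real $u$. Let*
$$Y_j=\sqrt{\vartheta_j}\,h_{j-1}h_j^\top+N_j,\qquad1\le j\le k,$$
*where the $N_j$ are independent standard Gaussian matrices. Suppose $\beta_j=64nq\vartheta_j^2\le1$ for all $j$. Then the Kullback–Leibler divergence of the law of $(Y_1,\dots,Y_k)$ from that of $(Y_1,\dots,Y_{k-1},N_k)$ is at most $k\beta_k+d_0\beta_1\cdots\beta_k$.*

**Proof of Lemma A.3.** Write $\varrho_j=h_j^\top h_j'$. Let $\langle\cdot\rangle_j$ denote the average over two independent draws from the posterior of $h_j$ given $Y_1,\dots,Y_j$. Put
$$\Phi_j=\big\langle\exp\{\varrho_j^2/(16d_j)\}\big\rangle_j,\qquad\phi_j=E\log\Phi_j,\qquad\phi_0=d_0/16 .$$
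Under the prior, with an independent $\xi\sim N(0,1)$,
$$E\exp\{\varrho_j^2/(8d_j)\}=E\exp\{\xi\varrho_j/(2\sqrt{d_j})\}\le Ee^{\xi^2/4}=\sqrt2 .$$

Let $\mathcal L_j$ be the conditional density of $Y_j$ given $Y_{<j}$, relative to the law of $N_j$. Given $Y_{<j}$, the vector $h_j$ has its prior law and is independent of $h_{j-1}$. Bayes' formula and Gaussian integration give
$$E(\Phi_j\mathcal L_j\mid Y_{<j})=E_{N_j}(\Phi_j\mathcal L_j^2)=\Big\langle E_{\rm prior}\exp\Big\{\vartheta_j\varrho_{j-1}\varrho_j+\frac{\varrho_j^2}{16d_j}\Big\}\Big\rangle_{j-1}.\tag{A.10}$$
Since $d_{j-1}d_j=nq$,
$$\vartheta_j\varrho_{j-1}\varrho_j\le\frac{\varrho_j^2}{16d_j}+\beta_j\frac{\varrho_{j-1}^2}{16d_{j-1}} .$$
By concavity of $x^{\beta_j}$, the quantity (A.10) is at most $\sqrt2\,\Phi_{j-1}^{\beta_j}$. Jensen's inequality and $E\log\mathcal L_j\ge0$ now yield $\phi_j\le1+\beta_j\phi_{j-1}$. Therefore $\phi_{k-1}\le k+d_0\beta_1\cdots\beta_{k-1}$.

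The same computation without the factor $\Phi_k$ bounds the divergence:
$$E\log\mathcal L_k\le E\log\big\langle\exp(d_k\vartheta_k^2\varrho_{k-1}^2)\big\rangle_{k-1}\le\tfrac14\beta_k\phi_{k-1}.\qquad\square$$

**Proof of Theorem 2.3.** Put $s=0$ for part (i) and $s=1$ for part (ii). We use three mutually independent blocks of Gaussian assets.

- Block 1 has $q=\lfloor p/3\rfloor$ assets and a covariance matrix $\Sigma_1\succeq I$.
- Block 2 consists of $K-r$ independent groups of $\lfloor p/(3K)\rfloor$ assets, each with covariance $I+\mathbf 1\mathbf 1^\top$. These supply the pervasive factors.
- Block 3 contains the remaining $q'\ge p/3$ assets. It has covariance $I$ unless stated otherwise.

For $s=0$, take $\mu=\mathbf 1$, so that $\mathcal A=\mathcal B=\mathcal C$. For $s=1$, the mean is zero on block 2, equals $-\mathbf 1/\sqrt{q'}$ on block 3, and has norm at most $1/2$ on block 1. In all cases below with $s=1$, we then have $\mathcal B\le0$ and $1/2\le\mathcal A\le2$. Hence $R=\sigma_0\sqrt{\mathcal A}$, and the additional condition defining $\mathcal P_r^+$ holds. It suffices to prove lower bounds for $\mathcal A/p$ when $s=0$ and for $\mathcal A$ when $s=1$.

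*The parametric term.* Let $\Sigma_1=I$, with zero mean on block 1 if $s=1$. On block 3, compare the covariances $I$ and $I+t\mathbf 1\mathbf 1^\top/q'$, where $t=n^{-1/2}/2\le\kappa$. Both laws are in the class, and the divergence between the samples is at most $nt^2/4=1/16$. The contribution of block 3 to $\mathcal A$ is divided by $1+t$. Le Cam's two point argument gives a lower bound of order $n^{-1/2}$.

It remains to treat the $(k+s)$th term of $\psi_{r+s}$,
$$\chi=\min\{\kappa^{(k-2r-s)_+},\varepsilon_{k+s}\},\qquad k\ge1,$$
when $\chi>C_1n^{-1/2}$ for a large constant $C_1$. In this case $p>n$.

*The two mixtures.* Call $h_j$ an *asset vector*, of dimension $q$, if $j\equiv s\pmod 2$. Otherwise call it a *time vector*, of dimension $n$. Let $h_0=\mathbf 1$. For $1\le j\le k$, independently draw the asset vectors uniformly from $\{\pm1\}^q$ and the time vectors from $N(0,I_n)$. Let $Z_j$ be $h_{j-1}h_j^\top$ or its transpose, with rows indexed by assets. The data of block 1 are
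$$X=\sum_{j=1}^k\sqrt{t_j/q}\,Z_j+N,$$
plus the known mean if $s=0$, where $N$ is standard Gaussian.

Let $\epsilon>0$ be a small constant depending on $k$. Under hypothesis 1, set $t_j=\epsilon$ for $j\le2r+s$ and $t_j=\epsilon\kappa$ for $j>2r+s$. Then decrease $t_k$, if necessary, so that
$$t_1\cdots t_k=\epsilon^k\chi .$$
Hypothesis 0 is the same, except that $t_k=0$.

*Membership in the class.* Given the asset vectors, the columns of $X$ are i.i.d. Gaussian. If $s=1$, their mean is $\sqrt{t_1/q}\,h_1$. Their covariance is
$$\Sigma_1=I+\sum_{j=s+1,s+3,\dots}b_jb_j^\top,\qquad b_j=\frac{\sqrt{t_j}\,h_{j-1}+\sqrt{t_{j+1}}\,h_{j+1}}{\sqrt q},$$
where $t_j=0$ for $j>k$. Assign the first $r$ summands to $L$ and the others to $\Sigma_u$. The latter have a sum with entries bounded by $4k\epsilon\kappa/q$, so Assumption B holds if $4k\epsilon\le1$.

Let $U=(h_s,h_{s+2},\dots)/\sqrt q$ and $\Gamma=U^\top U$. By Markov's inequality, the event $\mathcal E=\{\|\Gamma-I\|\le C_k/\sqrt q\}$ has probability at least $0.95$. On $\mathcal E$, the projector onto the span of the first $r+1$ asset vectors has diagonal entries at most $2(r+1)/q\le c_1/p$. This span contains the weak loadings, so Assumption C holds. Assumptions A and D are immediate.

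*Separation.* Put $F=t_1^s\,h_s^\top\Sigma_1^{-1}h_s/q$, where the factor $t_1^s$ is omitted for $s=0$. Up to an additive constant common to both hypotheses, $\mathcal A$ equals $qF$ if $s=0$ and $F$ if $s=1$.

Write $\Sigma_1=I+UAA^\top U^\top$, where $A$ is lower bidiagonal with successive entries $\sqrt{t_{s+1}},\dots,\sqrt{t_k}$. Then $U^\top\Sigma_1^{-1}U=(\Gamma^{-1}+AA^\top)^{-1}$. On $\mathcal E$, the quantity $F$ is therefore within $3C_k/\sqrt q$ of
$$F^*=t_1^s\,[(I+AA^\top)^{-1}]_{11}=t_1^s\,f_{s+1}\circ\dots\circ f_k(1),\qquad f_j(x)=\frac1{1+t_jx}.$$
To obtain the continued fraction, reorder $\begin{pmatrix}I&A\\-A^\top&I\end{pmatrix}$ as a tridiagonal matrix and take successive Schur complements.

Each $f_j$ maps $[0,1]$ into itself, with $|f_j'|\ge t_j/4$ there. Hence the two values of $F^*$ differ by at least $\Delta=(\epsilon/4)^k\chi$. This also holds for $k=s=1$, where $F^*=t_1$. Since $p>n$, we have $3C_k/\sqrt q\le\Delta/4$ once $C_1$ is large in terms of $k$ and $\epsilon$.

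*Indistinguishability.* Condition each random time vector on $\|h_j\|^2\le2n$. This changes each mixture by $o(1)$ in total variation. The conditioning preserves spherical symmetry and makes the radius stochastically smaller. Consequently,
$$E\exp(u\,h_j^\top h_j')\le E\exp(u^2\|h_j'\|^2/2)\le\exp(nu^2).$$
The asset vectors also satisfy the hypothesis of Lemma A.3.

Apply that lemma with $\vartheta_j=kt_j/q$. After transposing the appropriate terms, $k^{-1/2}\sum_jY_j$ has the law of $X$ under hypothesis 1. Replacing $Y_k$ by $N_k$ gives hypothesis 0. We have
$$\beta_j\le256k^2t_j^2/\rho,\qquad d_0\rho^{-k}\le\varepsilon_{k+s}^{-2}\le\chi^{-2}.$$
The divergence is thus at most $256k^3\epsilon^2+(256k^2\epsilon^2)^k$. For $\epsilon$ small, Pinsker's inequality shows that the original mixtures are within total variation distance $1/4$.

Suppose some estimator of $F$ had error below $\Delta/4$ with probability above $3/4$ at every law arising on $\mathcal E$. Selecting the nearer value of $F^*$ would give a test whose two error probabilities sum to at most $2(0.25+0.05)=0.6$. The total variation bound forces this sum to be at least $0.75$, a contradiction. □

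**Proof of Corollary 2.1.** (i) Take $J=2r+2+\lceil1/(2\eta)\rceil$, and suppose first that $\psi_r<1$. Let $k$ be the least integer with $k\ge\max(1,2r)$ and $\kappa^{k+1-2r}\le\varepsilon_{k+1}$. Since
$$\kappa^{k+1-2r}/\varepsilon_{k+1}\le\sqrt n\,(\kappa/\sqrt\rho)^{k-2r},$$
we have $k\le2r+\lceil1/(2\eta)\rceil$.

The $(k+1)$th term in the definition of $\psi_r$ equals $\kappa^{k+1-2r}$. The $k$th term equals $\varepsilon_k$. This follows from minimality if $k>\max(1,2r)$, from $\kappa\ge n^{-1/2}$ if $(r,k)=(0,1)$, and from $\psi_r<1$ if $k=2r$. By monotonicity, one of these two terms attains the maximum. Hence $\psi_{r,J}\le2\psi_r$, and the maximum is attained at a bounded index.

If $\psi_r=1$, then $r\ge1$ and the maximum is attained at $k=2r$. The same reasoning applies with $r+1$ in place of $r$. Theorems 2.1–2.3 now give the result, because the zero estimator attains either rate whenever that rate is bounded below.

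(ii) For $r\ge1$, Theorem 2.1 gives the upper bound $C(\varepsilon_{2r}+\kappa)$, and Theorem 2.3(i) gives the lower bound $c\min(1,\varepsilon_{2r})$. Moreover,
$$\varepsilon_{2r}^2=\max(1/n,\ p^{2r-1}/n^{2r}).$$
When this tends to zero, letting $\delta$ decrease to zero sufficiently slowly gives a uniformly consistent estimator. The statement about $R$ follows in the same way from Theorems 2.2 and 2.3(ii), with $k=2r+2$. □
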